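\documentclass[12pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float,algorithm,algpseudocode}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\tO}{\widetilde O}
\newcommand{\Z}{\mathbb Z}

\title{Optimal 3D Road Alignment by Dynamic Programming: The Exact Grid Law and a Near-Optimal Global Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the cheapest road between two points of a terrain when materials are delivered along the part already built. Abbasov and Gorbunova showed that the cheapest polygon on a grid with steps $\tau$ and $\Delta$ converges in cost to the optimum if $\Delta=\gamma\tau^{1+\varepsilon}$. We work on a rectangle and assume that the terrain gradient and both prices are Lipschitz, the delivery price being nonnegative and the construction price positive. For every instance in which the straight road is not optimal, we prove that convergence holds if and only if $\tau\to0$ and $\Delta/\tau\to0$. If, moreover, there is a minimizer of bounded slope, the error on such grids has the exact order $\tau^2+(\Delta/\tau)^2$. The delivery term violates Bellman's principle, and we give a corrected recursion that attains this order. Given bounds on the data and on the slope of a minimizer, a multilevel modification finds a road within $\delta$ of the global minimum in $O(\delta^{-2-\nu})$ operations for any $\nu>0$, quadrature included. No deterministic method based on point values of the data can lower the exponent $2$.
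\end{abstract}

\subsection*{Keywords}
road alignment; dynamic programming; nonlocal functional; exact order of convergence; Monge matrices; computational complexity

\subsection*{MSC} 49L20, 49M25, 65K10, 65Y20, 90C39

\section{Introduction}

The cost of a road, pipeline or canal depends on the ground it crosses and on the distance over which materials must be carried. If they are carried along the finished part of the route, the price of each new meter depends on the whole preceding path. A planar variational model of this situation was proposed in \cite{AS}. Abbasov and Gorbunova \cite{AG} extended it to uneven terrain and discretized it on a grid with step $\tau$ in $x$ and step $\Delta$ in $y$. Their main theorem assumes $C^1$ prices, a $C^2$ terrain and a $C^2$ minimizer, and states that $\Delta=\gamma\tau^{1+\varepsilon}$, with $\gamma,\varepsilon>0$, is sufficient for convergence. It states no rate. Their global algorithm takes $O(\tau^{-3-2\varepsilon})$ operations, and their faster variant is a local search.

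More is known for additive costs. Tsitsiklis \cite{Ts} gave Dijkstra-like methods for the discretized Hamilton--Jacobi equation, and a first-order error bound for a related scheme, away from singularities, appears in the recent paper \cite{BJW}. Weighted polyhedral surfaces are treated in \cite{AMS}. The closest error estimate to ours is due to Bornd\"orfer, Danecker and Weiser \cite{BDW}. For flight in a stationary $C^2$ wind field, they prove that graphs with edge length $\tau$ and vertex spacing $O(\tau^2)$ have error $O(\tau^2)$. The quadratic upper bound and this balance of the steps are therefore theirs in the additive case. For accuracy $\delta$ their graphs have of the order of $\delta^{-3}$ edges. Costs that depend on the preceding path have been studied on finite graphs, where one keeps a function or several labels at each vertex \cite{FHS,SHS}.

We strengthen the theorem of \cite{AG} for Lipschitz data on a rectangle, with prices of the natural signs. Theorem \ref{th:grid} shows that, unless the straight road is optimal, the conditions $\tau\to0$ and $\Delta/\tau\to0$ are necessary and sufficient. When a minimizer of bounded slope exists, the error then has the exact order $\tau^2+(\Delta/\tau)^2$. The lower estimate holds for each such instance, not only for a worst one.

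The argument in \cite{AG} estimates the cheapest grid polygon. The recursion given there need not find that polygon, because the cost is not additive, and its outputs can fail to converge to the optimal cost. We give a recursion that does converge. We then show that nonadditivity is almost free. If a bound on the slope of a minimizer is known, global accuracy $\delta$ is reached in $O(\delta^{-2-\nu})$ operations for any $\nu>0$ (Theorem \ref{th:fast}). A deterministic method needs of the order of $\delta^{-2}$ evaluations of the data even without the delivery term (Theorem \ref{th:lower}). The minimizer may be nonunique or degenerate, and it may touch the boundary.

Sect.~\ref{s2} fixes the model and Sect.~\ref{s3} describes the corrected recursion. The grid law is proved in Sect.~\ref{s4}. Sect.~\ref{s5} contains the multilevel modification and the complexity lower bound. Sect.~\ref{s6} gives two examples in which one label per node fails.

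\section{Problem statement and formalization}\label{s2}

Let the rectangle $\Omega=[0,l]\times[\underline y,\overline y]$ contain the endpoints $(0,0)$ and $(l,y_l)$. Denote the relief by $\varphi$, the delivery price by $\alpha$ and the construction price by $\beta$. Throughout we assume:
\begin{itemize}
\item[(A)] The functions $\alpha,\beta,\varphi_x,\varphi_y$ are $K$-Lipschitz and bounded in modulus by $K$ on $\Omega$. Moreover, $\alpha\ge0$ and $\beta\ge1/K$.
\end{itemize}

An \emph{arc} is a Lipschitz function on a closed subinterval of $[0,l]$ with graph in $\Omega$. Its \emph{chord} is the affine function with the same ends. A \emph{head} is an arc starting at $(0,0)$, a \emph{tail} is an arc ending at $(l,y_l)$, and a \emph{trajectory} is both. The \emph{straight road} is the affine trajectory. For an arc $z$ starting at the abscissa $a$, put
\[
\Phi(x,y,p)=\sqrt{1+p^2+(\varphi_x+\varphi_yp)^2},\qquad
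\sigma(x)=\int_a^x\Phi(\xi,z(\xi),z'(\xi))\,d\xi,
\]
and integrate along the arc:
\[
L(z)=\int d\sigma,\quad A(z)=\int\alpha\,d\sigma,\quad
B(z)=\int\beta\,d\sigma,\quad Q(z)=\int\alpha\sigma\,d\sigma .
\]
The cost functional of \cite{AG} is $J=B+Q$. Let $J^*$ be its infimum over trajectories. Where stated, we also assume:
\begin{itemize}
\item[(B)] The infimum is attained at a trajectory $y^*$ with $|y^{*\prime}|\le M$.
\end{itemize}
These smoothness requirements are weaker than those of \cite{AG}. The signs of the prices are implicit there, and the grids used there cover a rectangle.

Under concatenation of arcs, $L$, $A$ and $B$ are additive, while
\begin{equation}\label{concat}
Q(z_1z_2)=Q(z_1)+Q(z_2)+L(z_1)A(z_2).
\end{equation}
For $\theta=(s,\lambda)$ define the additive functional $F_\theta=B+sA+\lambda L$. If an arc $z$ joins a head $W$ to a tail $Z$, then
\begin{equation}\label{exchange}
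J(WzZ)=F_\theta(z)+Q(z)+\text{terms independent of }z,\qquad\theta=(L(W),A(Z)).
\end{equation}

Call an arc \emph{moderate} if $|z'|\le M+2$. When (B) is not assumed, take $M=|y_l|/l$. The graph of a trajectory with $J\le J^*+2$ has planar length at most $K(J^*+2)$. Fix $U$ such that $L,A\le U-2$ for all arcs of at most this planar length and for all moderate arcs. Since $J^*$ is at most the cost of the straight road, $U$ can be computed from $K,M,\Omega$. Unless stated otherwise, the positive constants $C$, $\kappa$ and those in $O(\cdot)$ depend only on $K,M,\Omega,y_l$.

\section{Dynamic programming scheme}\label{s3}

Let $\tau=l/n$, $x_i=i\tau$ and $G(\Delta)=\Delta\Z\cap[\underline y,\overline y]$, where $y_l\in\Delta\Z$. The grid $(\tau,\Delta)$ has the nodes $(x_i,y)$ with $y\in G(\Delta)$. An \emph{edge} is a segment joining nodes with consecutive abscissae. A \emph{grid polygon} is a trajectory made of edges.

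By \eqref{concat}, the best tail at a node depends on the length of the head. We therefore keep several tails, namely the minimizers of
\[
H_u(Z)=J(Z)+uA(Z)+\tfrac12A(Z)^2
\]
for $u$ in a mesh of step $\eta$. This is a form of Dudley's device for approximating a convex set by projecting a net onto it \cite{Du}.

\begin{algorithm}[H]
\caption{Dynamic programming with several tails per node}\label{alg1}
\begin{algorithmic}[1]
\State Store the empty tail at $(l,y_l)$.
\For{$i=n-1,\dots,0$ and $y\in G(\Delta)$}
\State Form all tails $eZ$, where $e$ is an edge from $(x_i,y)$ and $Z$ is stored at its right end.
\State If there are any, store a minimizer $Z(i,y,u)$ of $H_u$ among them for each $u\in\eta\Z\cap[-U,U]$.
\EndFor
\State Return the cheapest tail stored at $(0,0)$.
\end{algorithmic}
\end{algorithm}

A tail is stored as its four integrals and a pointer. Since $H_u(Z)$ is affine in $u$, line 4 amounts to computing a lower envelope of lines.

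To analyze the scheme, fix a trajectory $P$. Let $P_i$ be its head ending at $x_i$ and $e_i$ its arc over $[x_i,x_{i+1}]$. Put $s_i=L(P_i)$, and let $\lambda_i$ be the value of $A$ on the tail of $P$ starting at $x_i$. For any tail $Z$ starting at $(x_i,P(x_i))$ define
\begin{equation}\label{X}
X_i(Z)=J(P_iZ)+\tfrac14\bigl(A(Z)-\lambda_i\bigr)^2,\qquad
u_i(Z)=s_i-\tfrac12\bigl(\lambda_i+A(Z)\bigr).
\end{equation}
Direct expansion using \eqref{concat} gives
\begin{gather}
H_u(Z)=X_i(Z)+\bigl(u-u_i(Z)\bigr)^2+\text{terms independent of }Z,\label{square}\\
X_i(e_iZ)=X_{i+1}(Z),\qquad u_i(e_iZ)=u_{i+1}(Z)-L(e_i)-A(e_i).\label{transport}
\end{gather}

\begin{lemma}\label{l:labels}
Let $P$ be a grid polygon with $J(P)+n\eta^2\le J^*+2$. For every $i$, Algorithm \ref{alg1} stores at $(x_i,P(x_i))$ a tail $Z$ with $X_i(Z)\le J(P)+(n-i)\eta^2$. In particular, its output costs at most $J(P)+n\eta^2$. If $P$ is moderate, the same holds when only moderate edges are used.
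\end{lemma}

\begin{proof}
For $i=n$ take the empty tail. Suppose that $Z$ works for $i+1$. The tail $e_iZ$ is formed in line 3. The trajectories $P$ and $P_ie_iZ$ cost at most $J^*+2$, so $|u_i(e_iZ)|\le U-2$. Take a mesh point $u$ within $\eta/2$ of $u_i(e_iZ)$. By \eqref{square} and \eqref{transport}, the tail stored for this $u$ satisfies $X_i\le X_{i+1}(Z)+\eta^2$.
\end{proof}

\section{Regularity of the solution and convergence of the algorithm}\label{s4}

Three lemmas precede the main result of this section. The first measures the gain from straightening an arc.

\begin{lemma}\label{l:straight}
There is a constant $r_0>0$ with the following property. Let the graph of an arc $z$ have planar length $r\le r_0$, and let its chord $\bar z$ have planar length $r-D$. Then for $\theta\in[0,U]^2$
\[
F_\theta(z)-F_\theta(\bar z)-|Q(z)-Q(\bar z)|\ge\kappa D-Cr^3 .
\]
\end{lemma}

\begin{proof}
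Parametrize the two graphs over $[0,r]$ at constant speed as $\Gamma$ and $\bar\Gamma$, with velocities $V$ and $\bar V$. Then $|V|=1$, and $\bar V=(1-D/r)V_0$ is the mean of $V$, where $|V_0|=1$. Thus
\begin{equation}\label{defect}
\int|V-\bar V|^2\le\int|V-V_0|^2=2D,\qquad
\max|\Gamma-\bar\Gamma|\le\int|V-\bar V|\le d:=\sqrt{2rD}.
\end{equation}
Write $\|V\|_\Gamma=(|V|^2+(\nabla\varphi(\Gamma)\cdot V)^2)^{1/2}$, and let $\xi$ be the gradient of $\|\cdot\|_{\bar\Gamma}$ at $V_0$. These norms come from inner products uniformly equivalent to the standard one. Hence
\[
\|\bar V\|_{\bar\Gamma}=\xi\cdot\bar V,\qquad
\kappa|V-V_0|^2\le\|V\|_{\bar\Gamma}-\xi\cdot V\le C|V-V_0|^2 .
\]
Let $f=1$ or $f=\beta+s\alpha+\lambda$. Replacing $\Gamma$ by $\bar\Gamma$ in $\int f(\Gamma)\|V\|_\Gamma$ changes this integral by $O(rd)$. Also $\int f(\bar\Gamma)\,\xi\cdot(V-\bar V)=O(rd)$, because $f(\bar\Gamma)\xi$ varies by $O(r)$ and $V-\bar V$ has mean zero. Therefore
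\[
F_\theta(z)-F_\theta(\bar z)\ge\kappa D-Crd,\qquad|L(z)-L(\bar z)|\le C(D+rd).
\]
With $\alpha_0=\alpha(\Gamma(0))$ we have $Q=\frac12\alpha_0L^2+\int(\alpha-\alpha_0)\sigma\|V\|_\Gamma$. In the last integral, the first two factors are $O(r)$ and change by $O(d)$ on passing to the chord. The third factor changes by $O(d)$ in $L^1$. So $|Q(z)-Q(\bar z)|\le Cr(D+rd)$. It remains to take $r_0$ small and apply Young's inequality to $rd=\sqrt{2r^3D}$.
\end{proof}

Put $E(z)=\int(z'-\bar z')^2dx$. Let $g_\theta(I,y,y')$ be the minimum of $F_\theta$ over moderate arcs on the interval $I$ with end values $y,y'$. If the chord is moderate, the minimum is attained, by the Arzel\`a--Ascoli theorem and the convexity of $\Phi$ in $p$.

\begin{lemma}\label{l:reg}
Let $z$ be a moderate trajectory with $J(z)\le J^*+\delta$, or a moderate arc with $F_\theta(z)\le g_\theta+\delta$ for some $\theta\in[0,U]^2$. Then its restriction to any interval of length $h$ satisfies $E\le C(h^3+\delta)$. If $\delta=0$, then $z'$ is $C$-Lipschitz. In particular, this holds for $y^*$ under (B).
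\end{lemma}

\begin{proof}
For moderate arcs $r\le Ch$, and $D\ge\kappa E$ by \eqref{defect}. For small $h$, replace the restriction by its chord and use \eqref{exchange} and Lemma \ref{l:straight}. For other $h$ the bound is trivial.

For $\delta=0$ we use Campanato's argument. The means of $z'$ over an interval of length $h$ and over either half differ by at most $Ch$. By repeated halving, $z'$ is within $Ch$ of its mean almost everywhere on the interval.
\end{proof}

\begin{lemma}\label{l:pert}
Let $z$ and $\tilde z=z+\psi$ be moderate arcs on $[a,b]$, and let $z'$ be $C$-Lipschitz. Put $h=b-a$, $R=\int_a^b(|\psi|+\psi'^2)dx$ and $\chi(x)=\Phi_p(x,z,z')$. For $f\in\{1,\alpha,\beta\}$,
\begin{equation}\label{p1}
\int_{\tilde z}f\,d\tilde\sigma-\int_zf\,d\sigma=[f\chi\psi]_a^b+O(R).
\end{equation}
Moreover,
\begin{equation}\label{p2}
Q(\tilde z)-Q(z)=L(z)(\alpha\chi\psi)(b)-A(z)(\chi\psi)(a)+O\bigl(hR+\psi(a)^2+\psi(b)^2\bigr).
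\end{equation}
On the right-hand sides, $f$ and $\alpha$ are evaluated along $z$.
\end{lemma}

\begin{proof}
The integrands in \eqref{p1} differ by $f\chi\psi'+O(|\psi|+\psi'^2)$. Since $f\chi$ is Lipschitz in $x$, integration by parts gives \eqref{p1}, and it does so on every subinterval.

Let $\omega(x)$ be the left-hand side of \eqref{p1} for $f=\alpha$ on $[x,b]$, and let $\tilde\alpha$ denote $\alpha$ along $\tilde z$. By Fubini's theorem and \eqref{p1},
\begin{align*}
Q(\tilde z)-Q(z)&=\int(\tilde\sigma-\sigma)\tilde\alpha\,d\tilde\sigma+\int\omega\,d\sigma\\
&=L(z)(\alpha\chi\psi)(b)-A(\tilde z)(\chi\psi)(a)+\int\chi\psi\,(\tilde\alpha\,d\tilde\sigma-\alpha\,d\sigma)+O(hR).
\end{align*}
The last integral is $O(\int|\psi|(|\psi|+|\psi'|))=O(\psi(a)^2+hR)$, because $\int|\psi'|\le\sqrt{hR}$. By \eqref{p1} and $R\le Ch$, replacing $A(\tilde z)$ by $A(z)$ also stays within the stated remainder.
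\end{proof}

We record two applications. First, comparing a moderate arc $z$ with its chord gives $R\le E+\sqrt{h^3E}$, and so
\begin{equation}\label{chord}
|L(z)-L(\bar z)|+|A(z)-A(\bar z)|+h^{-1}|Q(z)-Q(\bar z)|\le C(E(z)+h^3).
\end{equation}
Second, let $z'$ be $C$-Lipschitz and $|\hat y-z(x)|\le4t^2$. To \emph{bend $z$ through $(x,\hat y)\in\Omega$ with radius $t$} is to replace it on $[x-t,x+t]$ by two segments meeting at $(x,\hat y)$. The new arc stays in $\Omega$, and
\begin{equation}\label{bend}
|\psi|\le Ct^2,\qquad|\psi'|\le Ct,\qquad R\le Ct^3 .
\end{equation}

\begin{theorem}\label{th:grid}
Assume (A) and put $\mu=\min\{1,\Delta/\tau\}$. Let $z_{\tau,\Delta}$ be either a cheapest grid polygon or the output of Algorithm \ref{alg1} with $n\eta^2=\tau^2+\mu^2$.
\begin{enumerate}
\item[(i)] If $\tau\to0$ and $\Delta/\tau\to0$, then $J(z_{\tau,\Delta})\to J^*$. Under (B), for all sufficiently small $\tau$ and $\Delta/\tau$,
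\[
J(z_{\tau,\Delta})-J^*\le C\bigl(\tau^2+(\Delta/\tau)^2\bigr).
\]
\item[(ii)] If the straight road is not optimal, there is $\kappa_0>0$, depending on the instance, such that every grid polygon $P$ on every grid satisfies
\[
J(P)-J^*\ge\kappa_0(\tau^2+\mu^2).
\]
In this case $J(z_{\tau_k,\Delta_k})\to J^*$ if and only if $\tau_k\to0$ and $\Delta_k/\tau_k\to0$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Given a trajectory $z$, round its values at the $x_i$ to $G(\Delta)$ and interpolate linearly. Rounding changes the slopes by at most $2\Delta/\tau$. Hence the resulting polygons $P$ have bounded slopes and converge to $z$ in $W^{1,1}$, so $J(P)\to J(z)$. Since $z$ is arbitrary, Lemma \ref{l:labels} gives convergence.

For $z=y^*$, Lemma \ref{l:reg} shows that $\psi=P-y^*$ satisfies $|\psi|\le C\tau^2+\Delta$ and $|\psi'|\le C\tau+2\mu$. Thus $P$ is moderate. As $\Delta=\tau\mu$, we get $R\le C(\tau^2+\mu^2)$. Apply Lemmas \ref{l:pert} and \ref{l:labels}.

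(ii) In this part the constants may depend on the instance. Let the straight road have slope $\bar p$, unit direction $V_0$ and cost $J^*+2\delta_0$. Put $\delta=J(P)-J^*$. Since $\tau$ and $\mu$ are bounded, we may assume $\delta\le\min\{1,\delta_0\}$. Parametrize $P$ by planar arc length $\varsigma\in[0,\Lambda]$, where $l\le\Lambda\le C$, and let $V$ be the unit tangent.

\emph{The polygon must turn.} By \eqref{defect}, applied to the whole of $P$, its cost differs from that of the straight road by $O(\sqrt D)$. Hence $D\ge\kappa$ and $\int|V-V_0|\ge\kappa$. Let $V_0^\perp$ be the upward unit normal to $V_0$. Since $V$ points to the right and $V_0$ is not vertical, $|V\cdot V_0^\perp|\ge\kappa|V-V_0|$. Also $\int V\cdot V_0^\perp=0$. So both the positive and the negative part of $V\cdot V_0^\perp$ have integral at least $\kappa$.

Choose $M_1\in[|\bar p|+1,|\bar p|+3]$ that is either a multiple of $\Delta/\tau$ or at distance at least $1$ from all such multiples. Let $p(\varsigma)$ be the slope of $P$ truncated to $[-M_1,M_1]$. It is a Lipschitz function of $V$, and its distinct values differ by at least $\mu$. The difference $p-\bar p$ has the sign of $V\cdot V_0^\perp$ and at least its modulus. Consequently
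\begin{equation}\label{turn}
\int_0^\Lambda|p-c|\,d\varsigma\ge\kappa\qquad\text{for every constant }c.
\end{equation}

\emph{Its corners can be cut.} Put $\omega_k(r)=\int_0^{\Lambda-r}|p(\varsigma+r)-p(\varsigma)|^kd\varsigma$ for $k=1,2$. Let $t\le\min\{r_0,l\}$. Cut $P$ at the points of $\varsigma_0+t\Z$ and straighten the pieces one after another. The planar length never increases, so the parameters in \eqref{exchange} stay in $[0,U]^2$. The final trajectory costs at least $J^*$. Lemma \ref{l:straight} gives $\delta\ge\kappa\sum_ID_I-Ct^2$, where the sum runs over the pieces and, by \eqref{defect},
\[
D_I\ge\frac1{4t}\iint_{I\times I}|V(\varsigma)-V(\varsigma')|^2\,d\varsigma\,d\varsigma' .
\]
Two points at distance at most $t/2$ lie in the same piece for at least half of the shifts $\varsigma_0\in[0,t]$. Averaging over the shift, we obtain
\begin{equation}\label{cut}
\delta\ge\frac\kappa t\int_0^{t/2}\omega_2(r)\,dr-Ct^2 .
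\end{equation}

By \eqref{turn}, $\int_0^\Lambda\omega_1\ge\kappa$. Take $k=\lceil2\Lambda/t\rceil$. The triangle inequality gives $\omega_1(kr)\le k\omega_1(r)$, whence $\int_0^{t/2}\omega_1\ge k^{-2}\int_0^\Lambda\omega_1\ge\kappa t^2$. Since $\omega_2\ge\mu\omega_1$, inequality \eqref{cut} yields $\delta\ge\kappa\mu t-Ct^2$. Taking $t$ to be a small multiple of $\mu$ gives $\delta\ge\kappa\mu^2$.

Finally, let $\vartheta_1,\dots,\vartheta_{n-1}$ be the jumps of $p$. By \eqref{turn}, $\sum|\vartheta_i|\ge\kappa$. Every edge has planar length at least $\tau$, so for $r\le\tau$
\[
\omega_2(r)=r\sum\vartheta_i^2\ge\frac rn\Bigl(\sum|\vartheta_i|\Bigr)^2\ge\kappa r\tau .
\]
Now \eqref{cut}, with $t$ a small multiple of $\tau$, gives $\delta\ge\kappa\tau^2$.
\end{proof}

\begin{remark}\label{r:cost}
Suppose that (B) holds and the straight road is not optimal. The law $\Delta=\gamma\tau^{1+\varepsilon}$ then gives an error of exact order $\tau^{2\min\{\varepsilon,1\}}$, so exponents $\varepsilon>1$ do not improve the order. Accuracy $\delta$ requires $\tau=O(\sqrt\delta)$ and $\Delta=O(\delta)$, and such a grid has at least $\kappa\delta^{-5/2}$ edges, all of which the global algorithm of \cite{AG} examines. For $\Delta=\tau^2$ there are $O(\tau^{-4})$ moderate edges. With $\eta$ of order $\tau^{3/2}$, Algorithm \ref{alg1} processes them in $O(\tau^{-11/2}\log\tau^{-1})$ operations, given their integrals.
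\end{remark}

\section{Multilevel modification}\label{s5}

We now reduce the work while keeping the global guarantee. On a short interval, \eqref{exchange} nearly reduces the problem to minimizing the additive functional $F_\theta$. The shorter the interval, the less accurately $\theta$ has to be known, so many tails can share one short arc. A preliminary run of Algorithm \ref{alg1} on a coarse grid limits the number of short arcs that are needed.

In Sects.~\ref{s51}--\ref{s54} we assume (A) and (B). Rescaling the axes only puts positive constants in front of the first two terms under the root in $\Phi$, which affects none of the proofs. So we take $l=1$ and $y_l\in\{0,1\}$. An \emph{operation} is a real arithmetic operation, square root, comparison, rounding, memory access, or evaluation of $\alpha,\beta,\nabla\varphi$ at a point.

\subsection{Scales, quadrature and matrix search}\label{s51}

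Fix a positive integer $m$ and let $q$ be a sufficiently large power of two. Put
\[
T=q^{-6m},\qquad\tau=T^{3/2},\qquad\Delta=\tau^2=T^3,
\]
and, for $0\le j\le m$,
\[
h_j=\tau q^{3j},\qquad\rho_j=\Delta q^{2j},\qquad w_j=q^{-6j},\qquad t_j=q^{-4j}.
\]
These numbers satisfy
\begin{equation}\label{scales}
\rho_j^{3/2}=\Delta h_j,\qquad\rho_j\le h_j^2,\qquad w_jh_j^2=\Delta,\qquad t_j^3=w_j^2,\qquad h_m=w_m=T.
\end{equation}
Constants may now depend on $m$. We write $\tO(f)$ for a quantity bounded in modulus by $q^kf$ for all large $q$, where $k$ is an absolute constant, \emph{independent of $m$}. This absorbs constants and any fixed power of $\log q$. We take $m$ larger than all the exponents $k$ occurring below, so that $\tO(T^{3/2})$ is at most $T$.

The next lemma uses the doubling method for line integrals \cite{Br,BD}.

\begin{lemma}\label{l:quad}
The integrals $L,A,B,Q$ of all moderate edges of the grid $(\tau,\Delta)$ can be computed with error $O(\tau\Delta\log q)$ in $O(\Delta^{-2}\log q)$ operations.
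\end{lemma}

\begin{proof}
Let $f=(\alpha,\beta,\varphi_x,\varphi_y)$. For dyadic $h\in[\Delta,\tau]$, consider the segments over dyadic intervals of length $h$ whose end values lie in $G(\Delta)$ and differ by at most $(M+2)h+2\Delta$. There are $O(\Delta^{-2})$ of them. For $h=\Delta$, one evaluation gives the mean of $f$ on such a segment within $O(\Delta)$. For larger $h$, round the midpoint to $G(\Delta)$. This gives two segments of the previous family, and the average of their means is the required mean within $O(\Delta)$. So all means over moderate edges are obtained within $O(\Delta\log q)$.

On an edge, $f$ varies by $O(\tau)$, and the integrands of $L,A,B$ are smooth functions of $f$ and of the constant slope. By Taylor's formula, replacing $f$ by its mean changes these integrals by $O(\tau^3)$. Finally, $Q=\frac12AL+O(\tau^3)$.
\end{proof}

We extend the computed values to concatenations of edges by additivity and \eqref{concat}. Over an interval of length $h$ their errors are $O(h\Delta\log q)$. The quantities $H_u,X_i,u_i$ will be formed from computed values, so \eqref{square} and \eqref{transport} remain exact.

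A matrix $N$ is \emph{Monge} if $N_{ab}+N_{a'b'}\le N_{ab'}+N_{a'b}$ whenever $a<a'$ and $b<b'$. Adding a \emph{separable} matrix, that is, a function of the row plus a function of the column, preserves this property. The matrix $g_\theta(I,y,y')$ is Monge on any sets of rows and columns for which all chords are moderate. Indeed, the pointwise minimum and maximum of two arcs have the same total $F_\theta$ as the arcs themselves. Searching Monge matrices is classical \cite{SMAWK}, as is its use for planar distances \cite{FR}. We need a version that tolerates errors.

\begin{lemma}\label{l:monge}
Let an $n_1\times n_2$ matrix be entrywise within $\delta$ of a Monge matrix $N$. With $O((n_1+n_2)\log2n_1)$ operations and readings of entries, one can select in each row an entry within $O(\delta\log2n_1)$ of the row minimum.
\end{lemma}

\begin{proof}
Select a smallest entry of the middle row $a_0$, say in column $b_0$. Recurse on the earlier rows with the columns $b\le b_0$, and on the later rows with the columns $b\ge b_0$. If column $b$ is discarded for row $a$, then
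$N_{ab_0}-N_{ab}\le N_{a_0b_0}-N_{a_0b}\le2\delta$.
So each level of the recursion raises the available minimum of a row of $N$ by at most $2\delta$. Each level reads $O(n_1+n_2)$ entries.
\end{proof}

\subsection{Tables of short arcs}

A \emph{query of level $j$} is a tuple $(I,y,y',\theta)$. Here $I$ is an interval of the partition of $[0,1]$ with step $h_j$, the values $y,y'$ lie in $G(\rho_j)$, and $\theta\in w_j\Z^2\cap[0,U]^2$. The chord and slope of the query are those determined by $I,y,y'$. Its \emph{answer} is an arc with these ends, defined as follows.

At level $0$ the answer is the edge. At level $j\ge1$, a \emph{batch} consists of all queries with the same $I,y,\theta$ and the same $\lfloor y'/h_j^2\rfloor$. Let $\bar z$ be the lowest chord in the batch. Divide $I$ into $q^3$ intervals of length $h_{j-1}$. At each interior division point, take the window of all values in $G(\rho_{j-1})$ within $qh_j^2$ of $\bar z$. The first window is $\{y\}$, and the last consists of the end values of the batch. Join consecutive windows by the answers of level $j-1$, with $\theta$ rounded down to $w_{j-1}\Z^2$. Run ordinary dynamic programming for the additive cost $F_\theta$ from left to right, using Lemma \ref{l:monge} for each step. The arcs reaching the last window are the answers.

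Ties are broken by a fixed rule. A batch is computed only when one of its answers is first needed, and is then kept in a search tree. Not counting the batches of lower levels, it takes $\tO(h_j^2/\rho_j)$ operations.

We shall make level-$m$ queries only with slopes of modulus at most $M+\frac12$, and we consider only the batches that can descend from these. In passing from level $j$ to level $j-1$, the slope changes by at most $3q^4h_j$ and the chord moves by at most $2qh_j^2$. Hence a descendant of level $j$ differs from its ancestor of level $m$ by at most
\begin{equation}\label{drift}
4q^4T\text{ in slope},\qquad3qT^2\text{ in position},\qquad w_j\text{ in each component of }\theta .
\end{equation}
In particular, all slopes have modulus at most $M+1$, and all answers are moderate.

\begin{lemma}\label{l:table}
The answer $e$ to a query of level $m$ satisfies $F_\theta(e)=g_\theta(I,y,y')+\tO(T^4)$ and $E(e)=\tO(T^3)$.
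\end{lemma}

\begin{proof}
Put $\delta_j=(C_1\log q)^{j+1}\Delta$ with a large constant $C_1$. We show by induction that answers of level $j$ satisfy $F_\theta\le g_\theta+\delta_jh_j$. The lemma then follows from Lemma \ref{l:reg}. For $j=0$ the claim follows from Lemma \ref{l:straight}.

Consider a batch of level $j\ge1$ with parameter $\theta$, and write $h=h_{j-1}$. Let $e$ be an answer of level $j-1$ for the rounded parameter. By Lemma \ref{l:reg}, both $e$ and a minimizer of $F_\theta$ with the same ends have $E\le C(h^3+\delta_{j-1}h)$. By \eqref{chord}, their values of $L$ and $A$ differ by a quantity of the same order. Using \eqref{scales}, we get
\[
0\le F_\theta(e)-g_\theta\le\delta_{j-1}h+Cw_{j-1}(h^3+\delta_{j-1}h)\le C\delta_{j-1}h .
\]
The quadrature error obeys the same bound. So the matrix of each step is within $C\delta_{j-1}h$ of a Monge matrix. By Lemma \ref{l:monge}, an answer of the batch costs at most $C\delta_{j-1}h_j\log q$ more than the sum of the values $g_\theta$ along any sequence of window nodes with the same ends.

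Let $z$ be a minimizer of $F_\theta$ for the query. By Lemma \ref{l:reg}, it is within $Ch_j^2$ of $\bar z$ and $|z'|\le M+1+Ch_j$. At each interior division point, bend it through the nearest value of $G(\rho_{j-1})$ with radius $\frac12\rho_{j-1}^{1/2}\le h/2$. The new arc is moderate and passes through the windows. By Lemma \ref{l:pert} and \eqref{bend}, each bend costs at most $C\rho_{j-1}^{3/2}=C\Delta h$. The total excess is at most $Ch_j(\delta_{j-1}\log q+\Delta)\le\delta_jh_j$.
\end{proof}

\subsection{Selection of cells by a coarse run}

From now on $x_i=iT$. A \emph{cell} is a tuple $(i,\bar y,p,s,\lambda)$ with
\[
0\le i<1/T,\qquad\bar y\in G(T^2),\qquad p\in T\Z,\ |p|\le M+T,\qquad s,\lambda\in T\Z\cap[0,U].
\]
There are $O(T^{-6})$ cells. Let $s_i^*$ be the value of $L$ on the head of $y^*$ ending at $x_i$, and $\lambda_i^*$ the value of $A$ on the remaining tail. The \emph{$i$th cell of $y^*$} is obtained by rounding $y^*(x_i)$, $y^{*\prime}(x_i)$, $s_i^*$ and $\lambda_i^*$ to these meshes.

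Run Algorithm \ref{alg1} on the moderate edges of the grid $(T,T^2)$ with $\eta=T^{3/2}$. Compute the integrals of each edge within $O(T^3)$, using $1/T$ sample points and $Q=\frac12AL+O(T^3)$. By Remark \ref{r:cost}, this takes $\tO(T^{-11/2})$ operations. Computed values of heads and tails have errors $O(T^2)$. Lemma \ref{l:labels} applies to them, because its proof uses only \eqref{concat} and the bound on $L$ and $A$, which has room for these errors.

Let $1\le j\le m$, $t=t_j$ and $w=w_j$. A cell \emph{passes test $j$} under the following conditions.
\begin{itemize}
\item If $x_i<t$, we require $|\bar y|\le qt$ and $s\le qt$.
\item If $x_i>1-t$, we require $|\bar y-y_l|\le qt$ and $\lambda\le qt$.
\item Otherwise, let $\hat y\in G(t^2)$ be nearest to $\bar y$, and let $\hat u\in w\Z\cap[-U,U]$ be nearest to $s-\lambda$. We require that the coarse run has stored a tail $Z=Z(i,\hat y,\hat u)$ and that
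\[
|\lambda-A(Z)|\le qw,\qquad\Bigl|p-\frac{Z(x_i+t)-\hat y}t\Bigr|\le qt .
\]
\end{itemize}
A cell is \emph{admissible} if it passes all $m$ tests. Tracing the tail once for each triple $(i,\hat y,\hat u)$, we can list the admissible cells in $\tO(T^{-6})$ operations.

\begin{lemma}\label{l:cells}
All cells of $y^*$ are admissible. For each $1\le j\le m$, the admissible cells are covered by $\tO(T^{-1}t_j^{-2}w_j^{-1})$ boxes, each having a fixed $i$ and sides $t_j^2,t_j,w_j,w_j$ in the coordinates $\bar y,p,s,\lambda$.
\end{lemma}

\begin{proof}
Fix $j$. The cells of $y^*$ clearly satisfy the conditions near the ends, so let $t\le x_i\le1-t$. Bend $y^*$ through $(x_i,\hat y)$ with radius $t$, and round the result to a polygon $P$ on the grid $(T,T^2)$. It is moderate and passes through $(x_i,\hat y)$. For $\psi=P-y^*$ we have $R\le C(t^3+T^2)\le Cw^2$ and $|\psi(x_i)|\le2t^2\le2w$. Lemma \ref{l:pert} gives
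\[
J(P)\le J^*+Cw^2,\qquad|s_i-s_i^*|+|\lambda_i-\lambda_i^*|\le Cw .
\]
By Lemma \ref{l:labels}, some tail $Z_0$ stored at $(x_i,\hat y)$ has $X_i(Z_0)\le J^*+Cw^2$. The computed cost of every trajectory is at least $J^*-CT^2$. So \eqref{X} gives $|A(Z_0)-\lambda_i|\le Cw$, and therefore $|\hat u-u_i(Z_0)|\le Cw$.

Since $H_{\hat u}(Z)\le H_{\hat u}(Z_0)$, identity \eqref{square} yields $X_i(Z)\le J^*+Cw^2$. It follows that $|A(Z)-\lambda|\le Cw$ and $J(P_iZ)\le J^*+Ct^3$. By Lemma \ref{l:reg}, the trajectory $P_iZ$ has $E\le Ct^3$ on $[x_i-t,x_i+t]$. Its mean slopes on the two halves of this interval thus differ by at most $Ct$. The mean slope on the left half is within $Ct$ of $y^{*\prime}(x_i)$. Hence the test is passed for large $q$.

To count the boxes, note that there are $O(T^{-1}t^{-2}w^{-1})$ triples $(i,\hat y,\hat u)$, and the passing cells of one triple lie in $\tO(1)$ boxes. Each of the $O(t/T)$ indices near the ends needs $\tO(t^{-1}\cdot t^{-1}\cdot tw^{-2})$ boxes. Together they need $\tO(T^{-1}w^{-2})$ boxes, and $w\ge t^2$.
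\end{proof}

\subsection{The global algorithm}\label{s54}

The algorithm builds tails from right to left in steps of length $T$. Suppose that the tails starting at $x_{i+1}$ have been stored. Given a cell $(i,\bar y,p,s,\lambda)$ and $u\in T^2\Z$ with $|u-s+\lambda|\le qT$, we define a matrix $N$.

Its rows are the values $y\in G(\rho_m)$ with $|y-\bar y|\le qT^2$. For $y'\in G(\rho_m)$, let $Z_{y'}$ minimize $H_u$ among the tails stored at $(x_{i+1},y')$. The columns are those $y'$ for which $Z_{y'}$ exists and
\[
|y'-\bar y-pT|\le qT^2,\qquad|A(Z_{y'})-\lambda|\le qT .
\]
Put $\theta=(s,\lambda)$ and let $e_{yy'}$ be the answer to the level-$m$ query $([x_i,x_{i+1}],y,y',\theta)$. With $y'_0$ the lowest column, set
\begin{equation}\label{matrix}
v(y)=u-L(e_{yy'_0})-A(e_{yy'_0}),\qquad N_{yy'}=H_{v(y)}(e_{yy'}Z_{y'}).
\end{equation}

\begin{algorithm}[H]
\caption{Multilevel dynamic programming}\label{alg2}
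\begin{algorithmic}[1]
\State Compute the integrals of Lemma \ref{l:quad} and list the admissible cells.
\State Start a new store containing only the empty tail at $(1,y_l)$.
\For{$i=1/T-1,\dots,0$}
\For{each admissible cell with index $i$ and each $u\in T^2\Z$ with $|u-s+\lambda|\le qT$}
\State If the matrix \eqref{matrix} has a column, select a column $y'$ for each row $y$ by Lemma \ref{l:monge}, and store $e_{yy'}Z_{y'}$ at $(x_i,y)$.
\EndFor
\State At each node with abscissa $x_i$, build the lower envelope of the lines $u\mapsto H_u(Z)$ of its stored tails.
\EndFor
\State Return the cheapest tail stored at $(0,0)$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{l:top}
The matrix \eqref{matrix} is within $\tO(T^4)$ of a Monge matrix. The values $L(e_{yy'})$ and $A(e_{yy'})$ vary over it by $\tO(T^2)$.
\end{lemma}

\begin{proof}
Let $z$ be the chord joining one fixed row to one fixed column, and write $e=e_{yy'}$. By Lemma \ref{l:table}, the difference $\psi=e-z$ satisfies $\max|\psi|=\tO(T^2)$ and $R=\tO(T^3)$. By Lemma \ref{l:pert}, the matrices $L(e)-L(z)$ and $A(e)-A(z)$ are $\tO(T^2)$ and are separable up to $\tO(T^3)$. The matrix $Q(e)$ is separable up to $\tO(T^4)$. Quadrature errors are $\tO(T^4)$ and do not affect these statements. By \eqref{concat},
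\begin{align*}
N_{yy'}={}&F_\theta(e)+\bigl[Q(e)+H_u(Z_{y'})+\lambda(v(y)-u)\bigr]
+\bigl[(v(y)-s+\lambda)A(e)+\tfrac12A(e)^2\bigr]\\
&+\bigl(v(y)-u+L(e)+A(e)\bigr)\bigl(A(Z_{y'})-\lambda\bigr).
\end{align*}
The first term is $g_\theta+\tO(T^4)$ by Lemma \ref{l:table}. We check that the others are separable up to $\tO(T^4)$. This is clear for the first bracket.

Next, $v(y)-s+\lambda=c+\tO(T^2)$ with a constant $c=\tO(T)$. So the second bracket equals a function of $y$ plus
\[
(c+A(z))(A(e)-A(z))+\tO(T^4),
\]
and $c+A(z)=\tO(T)$. In the last product, the definition of $v$ shows that the first factor is a function of $y'$ up to $\tO(T^3)$. The second factor depends only on $y'$ and has modulus at most $qT$.
\end{proof}

\begin{theorem}\label{th:fast}
Assume (A) and (B), with $K$ and $M$ given. For every $\nu>0$ and $0<\delta<1$, the parameters of Algorithm \ref{alg2} can be chosen so that it returns a grid polygon of cost at most $J^*+\delta$ in at most $C_\nu\delta^{-2-\nu}$ operations. The constant $C_\nu$ depends only on $\nu,K,M,\Omega,y_l$, and the parameters depend only on these quantities and $\delta$.
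\end{theorem}

\begin{proof}
\emph{A comparison trajectory.} Let $y_i\in G(\rho_m)$ be nearest to $y^*(x_i)$, and let $\theta_i$ be the pair $(s,\lambda)$ of the $i$th cell of $y^*$. Let $e_i$ be the answer to $([x_i,x_{i+1}],y_i,y_{i+1},\theta_i)$. It is defined whether or not the algorithm asks for it. Let $P$ be the concatenation of the arcs $e_i$.

Bend $y^*$ through all interior points $(x_i,y_i)$ with radius $\frac12\rho_m^{1/2}$. Then $R\le C\rho_m^{3/2}/T=CT^3$, so the new trajectory costs at most $J^*+CT^3$. It is moderate and has $E\le CT^3$ on each $[x_i,x_{i+1}]$. Replace its arcs by the $e_i$ one at a time. By Lemma \ref{l:table} and \eqref{chord}, a replacement changes $L$ and $A$ of the arc by $\tO(T^3)$ and its $Q$ by $\tO(T^4)$. It raises $F_{\theta_i}$ by at most $\tO(T^4)$.

The changes in $L$ and $A$ add up to $\tO(T^2)$, so the parameter in \eqref{exchange} is always within $CT$ of $\theta_i$. Hence each replacement raises $J$ by at most $\tO(T^4)$. In the notation of \eqref{X} we obtain
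\begin{equation}\label{comp}
J(P)\le J^*+\tO(T^3),\qquad|s_i-s_i^*|+|\lambda_i-\lambda_i^*|=\tO(T^2).
\end{equation}
This holds for the computed values too.

\emph{Accuracy.} We prove by backward induction that some tail stored at $(x_i,y_i)$ satisfies
\begin{equation}\label{ind}
X_i\le J(P)+(1/T-i)\,q^{k_1}T^4,
\end{equation}
where $k_1$ is absolute. The empty tail starts the induction. Assume \eqref{ind} for $i+1$, and let $Z$ minimize $X_{i+1}$ among the tails stored at $(x_{i+1},y_{i+1})$. Let $u\in T^2\Z$ be nearest to $u_{i+1}(Z)$, and let $Z'$ be the minimizer of $H_u$ chosen among these tails. By \eqref{square} and the choice of $Z$,
\begin{equation}\label{near}
X_{i+1}(Z')\le X_{i+1}(Z)+T^4,\qquad|u-u_{i+1}(Z')|\le T^2 .
\end{equation}
The computed cost of a trajectory is at least $J^*-\tO(T^3)$. So by \eqref{X} and \eqref{comp}--\eqref{near}, both $A(Z)$ and $A(Z')$ equal $\lambda_{i+1}+\tO(T^{3/2})$.

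Take the $i$th cell of $y^*$, which is admissible by Lemma \ref{l:cells}. For this cell,
\[
|u-s+\lambda|+|A(Z')-\lambda|\le CT,\qquad|y_i-\bar y|+|y_{i+1}-\bar y-pT|\le CT^2 .
\]
Thus the algorithm processes this cell with this $u$, and its matrix has the row $y_i$ and the column $y_{i+1}$. By Lemmas \ref{l:monge} and \ref{l:top}, the tail $Z''$ stored for the row $y_i$ satisfies
\[
H_{v(y_i)}(Z'')\le H_{v(y_i)}(e_iZ')+\tO(T^4).
\]
By \eqref{transport}, \eqref{near} and Lemma \ref{l:top}, we have $v(y_i)-u_i(e_iZ')=\tO(T^2)$. Now \eqref{square} gives
\[
X_i(Z'')\le X_i(e_iZ')+\tO(T^4)\le X_{i+1}(Z)+\tO(T^4).
\]
The bound on this loss depends neither on $i$ nor on $k_1$, which proves \eqref{ind}. For $i=0$ it shows that the output costs at most $J^*+\tO(T^3)$.

\emph{Work.} Line 1 takes $\tO(T^{-6})=\tO(\Delta^{-2})$ operations. By Lemma \ref{l:cells} with $j=m$, where $t_m=T^{2/3}$, the number of admissible cells is
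\[
\tO\Bigl(\frac1{T^2t_m^2}\cdot\frac{t_m^2}{T^2}\cdot\frac{t_m}T\Bigr)=\tO(T^{-13/3}).
\]
Each has $\tO(T^{-1})$ values of $u$. Each matrix has $\tO(T^2/\rho_m)=\tO(T^{-2/3})$ rows and candidate columns, and $Z_{y'}$ is found by binary search in an envelope. So lines 3--9 take $\tO(T^{-6})$ operations, apart from the computation of batches.

Fix a level $j\ge1$ and omit the index $j$. Consider the level-$j$ queries descending from the cells of one box of Lemma \ref{l:cells}. They involve at most $T/h$ intervals. By \eqref{drift} and $T\le t$, their left ends are within $\tO(t^2)$ of a fixed line, their slopes range over an interval of length $\tO(t)$, and $\theta$ takes $O(1)$ values. For each interval there are thus $\tO(t^2/\rho)$ left ends, and for each left end there are $\tO(t/h)$ batches. The total work on this level is
\[
\tO\Bigl(\frac1{Tt^2w}\cdot\frac Th\cdot\frac{t^2}\rho\cdot\frac th\cdot\frac{h^2}\rho\Bigr)
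=\tO\Bigl(\frac t{w\rho^2}\Bigr)=\tO(q^{-2j}\Delta^{-2}).
\]

We have shown that, for an absolute $k$ and all $q\ge q_0(m,K,M,\Omega,y_l)$, the error is at most $q^{k-18m}$ and the work is at most $q^{k+36m}$. Choose a large $m$ with $(36m+k)/(18m-k)\le2+\nu$. Then take the least power of two $q\ge q_0$ with $q^{k-18m}\le\delta$.
\end{proof}

\subsection{The exponent cannot be lowered}

We apply the standard fooling-function argument (see \cite{No}) to an instance with a continuum of optimal roads.

\begin{theorem}\label{th:lower}
Let $\Omega=[0,\pi]\times[-2,2]$, $y_l=0$, $K=2$ and $M=1$. Suppose that a deterministic algorithm accesses the data only through their values and derivatives at points. Suppose also that it returns a trajectory of cost at most $J^*+\delta$ on every smooth instance satisfying (A) and (B). Then, for small $\delta$, it makes at least $\kappa\delta^{-2}$ evaluations on some such instance with $\alpha=\varphi=0$.
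\end{theorem}

\begin{proof}
Let $\alpha=\varphi=0$, and let $\beta$ be smooth in the plane with $|\beta-1|\le0.02$ and $|\nabla\beta|\le0.02$. A shortest curve between the endpoints in the complete metric $\beta^2(dx^2+dy^2)$ has planar length less than $4$ and curvature at most $|\nabla\beta|/\beta<1/40$. It is therefore a graph in $\Omega$ with slope less than $1$ in modulus. So (A) and (B) hold.

Using a cutoff, choose a smooth $\beta_0(y)\ge1/\cosh y$ with equality near $y=0$, such that $|\beta_0-1|\le0.01$ and $|\beta_0'|\le0.01$. The metric $(dx^2+dy^2)/\cosh^2y$ is that of the unit sphere in Mercator coordinates, and our endpoints are antipodal. Hence $J^*=\pi$ for $\beta_0$, and this value is attained by all the great half-circles $\sinh y=c\sin x$ with $|c|\le c_0$, for some $c_0>0$. These curves cover a square $S$ centered at $(\pi/2,0)$.

Suppose that on $\beta_0$ the algorithm makes $n_0$ evaluations and returns $z$. Divide $S$ into $k^2$ equal squares, where $k=\lceil C\sqrt{n_0+1}\rceil$. The graph of $z$ has length less than $4$, so it meets $O(k)$ squares. For large $C$, at least half of the open squares contain no evaluation point and miss this graph. Put a smooth nonnegative bump of height $\kappa/k$, a rescaled copy of a fixed one, inside each of them. The sum $f$ of the bumps satisfies $f\le0.01$, $|\nabla f|\le0.01$ and $\iint f\ge\kappa/k$.

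On $\beta_0-f$ the algorithm again returns $z$, whose cost is still at least $\pi$. On the half-circles $|\partial y/\partial c|\le1$, so averaging over $c$ shows that one of them now costs at most $\pi-\kappa/k$. Thus $\delta\ge\kappa/k$, which proves the claim.
\end{proof}

\section{Examples}\label{s6}

We show that the recursion of \cite{AG} has to be changed, on either of its two natural readings. In both examples $\Omega=[0,1]^2$, $y_l=1$, $\varphi=0$, $\tau\to0$ and $\Delta/\tau\to0$.

\begin{example}
Formula (3) of \cite{AG} computes the delivery distance from the slope of the current edge. For $\alpha=\beta=1$ the recursion then minimizes
\[
\hat J(y)=\int_0^1\Bigl(x(1+y'^2)+\sqrt{1+y'^2}\Bigr)dx
\]
over grid polygons. The true cost is $J=L+L^2/2$, with the smooth minimizer $y^*=x$. This function is not stationary for $\hat J$. By the rounding argument of Theorem \ref{th:grid}(i), the outputs satisfy $\limsup\hat J<\hat J(y^*)$. If their true costs tended to $J^*$, their lengths would tend to $\sqrt2$, and their slopes would tend to $1$ in measure. Fatou's lemma would then give $\liminf\hat J\ge\hat J(y^*)$, a contradiction.
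\end{example}

\begin{example}
Suppose instead that each node keeps the cheapest head offered to it, together with its true length. Take $\beta=1+\zeta x$ and $\alpha=\zeta\max\{0,x-\frac12\}^2$ with a small $\zeta>0$, and let $n$ be even. Assume that the costs of the outputs tend to $J^*$. Their lengths are then close to $\sqrt2$. Along a subsequence, their values at $x=\frac12$ converge to some $y_0\in[\frac14,\frac34]$, and the values of $A$ on their tails converge to some $\lambda>0$.

Since $\alpha=0$ on $[0,\frac12]$, the head of each output minimizes $B$ among grid heads with the same end. The minimizer $z$ of $B$ with end value $y_0$ obeys Snell's law $\beta z'/\sqrt{1+z'^2}=\mathrm{const}>0$. By rounding, the values of $B$ on the heads have upper limit at most $B(z)$. The function $\sqrt{1+p^2}$ exceeds its tangent at $z'$ by at least $\kappa\min\{|p-z'|,|p-z'|^2\}$, so the heads converge to $z$ in $W^{1,1}$.

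As $z'$ is not constant, $z$ is not stationary for $B+\lambda L$. By \eqref{exchange}, one fixed perturbation supported in $(0,\frac12)$ lowers the cost of all late outputs in the subsequence by a fixed amount. This contradicts convergence to $J^*$.
\end{example}

\section{Conclusion}

Under (A), and unless the straight road is optimal, the conditions $\tau\to0$ and $\Delta/\tau\to0$ are exactly what is needed for convergence in cost. Under (B) as well, the error has order $\tau^2+(\Delta/\tau)^2$, and Algorithm \ref{alg1} attains it. Algorithm \ref{alg2} reaches global accuracy $\delta$ in $O(\delta^{-2-\nu})$ operations, and the exponent $2$ is optimal for deterministic methods that sample the data.

The constants in Algorithm \ref{alg2} are large, and we report no numerical experiments. The proofs use the convexity of $\Omega$, so forbidden regions are not covered. We do not know whether the factor $\delta^{-\nu}$ can be removed.

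\end{document}
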